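# A Short Proof of Bidard's Theorem on NCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the nonlinear complementarity problem of a continuous function on $R^n_+$ is unsolvable, its translates along any positive direction have solutions of arbitrarily large norm. We prove this known theorem by applying Brouwer's theorem on a cube to one explicit map, with no variational inequality, multiplier rule or passage to a limit.

**AMS Classification.** 47H10, 90C33

In complementarity theory, solvability is often established by showing that certain perturbed problems have no large solutions. Bidard ([1], Theorem 1) justifies this method by means of the Gale-Nikaido-Debreu lemma, an extra dimension and a cluster point argument. His theorem also follows from Eaves' basic theorem of complementarity ([5]; see also [10]) or, more quickly, from the Hartman-Stampacchia theorem ([8]) and linear programming duality. These routes first solve a variational inequality and then extract the size of the perturbation from it. Here that size is given in advance by a formula. The only result we quote is the fixed point theorem that underlies all the earlier proofs ([2]).

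**Brouwer's Theorem.** *A continuous map of a cube $[0,M]^n$ into itself has a fixed point.*

Write $\|\mathbf{z}\|=\sum_i|z_i|$ and $a^+=\max(a,0)$. For vectors, positive parts and minima are taken componentwise. A vector is positive if all its components are, and semipositive if it is nonnegative and nonzero. The notation $\mathbf{w}\geq\mathbf{0}\ [\mathbf{z}]$ stands for $\mathbf{z}\geq\mathbf{0}$, $\mathbf{w}\geq\mathbf{0}$, $\mathbf{z}^T\mathbf{w}=0$, that is, for $\min(\mathbf{z},\mathbf{w})=\mathbf{0}$. The problem NCP$(f)$ asks for $\mathbf{z}$ with $f(\mathbf{z})\geq\mathbf{0}\ [\mathbf{z}]$. Since $\min(\mathbf{z},\mathbf{w})=\mathbf{z}-(\mathbf{z}-\mathbf{w})^+$, we have the classical equivalence ([5],[6])

$$\mathbf{w}\geq\mathbf{0}\quad[\mathbf{z}]\qquad\Longleftrightarrow\qquad\mathbf{z}=(\mathbf{z}-\mathbf{w})^+. \tag{1}$$

**Theorem 1** *Suppose that $f:R^n_+\to R^n$ is continuous, that NCP$(f)$ is unsolvable, and that $\mathbf{u}$ is a positive vector. Then for each $k=1,2,\dots$ there are a semipositive vector $\mathbf{z}_k$ with $\|\mathbf{z}_k\|>k$ and a scalar $\lambda_k>0$ satisfying*

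$$f(\mathbf{z}_k)+\lambda_k\mathbf{u}\geq\mathbf{0}\quad[\mathbf{z}_k]. \tag{2}$$

*In particular, $\|\mathbf{z}_k\|\to\infty$ and infinitely many of the $\mathbf{z}_k$ are distinct.*

**Proof.** Fix $k$ and define on $R^n_+$ the continuous nonnegative functions

$$\lambda(\mathbf{z})=(\|\mathbf{z}\|-k)^+\,\|\mathbf{z}-f(\mathbf{z})\|,\qquad T(\mathbf{z})=\big(\mathbf{z}-f(\mathbf{z})-\lambda(\mathbf{z})\mathbf{u}\big)^+. \tag{3}$$

If $\|\mathbf{z}\|\geq k+1/\min_i u_i$, then $\lambda(\mathbf{z})u_i\geq\|\mathbf{z}-f(\mathbf{z})\|\geq z_i-f_i(\mathbf{z})$ for all $i$, so $T(\mathbf{z})=\mathbf{0}$. Being continuous and zero outside a compact set, $T$ takes all its values in some cube $[0,M]^n$, where it has a fixed point $\mathbf{z}_k$ by Brouwer's theorem. By (1), relation (2) holds with $\lambda_k=\lambda(\mathbf{z}_k)$. Since NCP$(f)$ is unsolvable, $\lambda_k\neq0$. By (3), this forces $\lambda_k>0$ and $\|\mathbf{z}_k\|>k$. ■

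This is the whole of Bidard's theorem, so the two existence results he deduces from it ([1], Corollaries 1 and 2) follow unchanged. The proofs by variational inequalities also place a perturbed solution on a prescribed simplex. The theorem does not ask for this, but a steeper $\lambda$ and a limit provide it.

**Corollary 1** *Under the hypotheses of Theorem 1, for every positive vector $\mathbf{d}$ and every $r>0$ there are $\mathbf{z}\geq\mathbf{0}$ and $\mu>0$ with $\mathbf{d}^T\mathbf{z}=r$ and $f(\mathbf{z})+\mu\mathbf{u}\geq\mathbf{0}\ [\mathbf{z}]$.*

**Proof.** Let $m=\min_i u_i$. For $j=1,2,\dots$, define $T$ as in (3), but with $\lambda(\mathbf{z})=j\,(\mathbf{d}^T\mathbf{z}-r)^+\|\mathbf{z}-f(\mathbf{z})\|$. Then $T$ vanishes when $\mathbf{d}^T\mathbf{z}\geq r+1/(jm)$, hence outside a compact set. As above, it has a fixed point $\mathbf{z}_j$, and $\mu_j=\lambda(\mathbf{z}_j)$ is positive. Thus $\mathbf{d}^T\mathbf{z}_j>r$, and $T(\mathbf{z}_j)=\mathbf{z}_j\neq\mathbf{0}$ gives $\mathbf{d}^T\mathbf{z}_j<r+1/(jm)$.

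A subsequence of $(\mathbf{z}_j)$ therefore converges to some $\mathbf{z}\geq\mathbf{0}$ with $\mathbf{d}^T\mathbf{z}=r$. By complementarity, $\mu_j=-\mathbf{z}_j^Tf(\mathbf{z}_j)/\mathbf{z}_j^T\mathbf{u}$. As $\mathbf{z}^T\mathbf{u}>0$, these scalars converge along the subsequence to some $\mu\geq0$. In the limit $f(\mathbf{z})+\mu\mathbf{u}\geq\mathbf{0}\ [\mathbf{z}]$, and $\mu\neq0$ because NCP$(f)$ is unsolvable. ■

Some tool of the strength of Brouwer's theorem is unavoidable, because Theorem 1 gives that theorem back. Let $\varphi$ map $C=[0,M]^n$ continuously into itself, and take $\mathbf{u}^T=(1,\dots,1)$ and $f(\mathbf{z})=\mathbf{z}-\varphi(\min(\mathbf{z},M\mathbf{u}))$. In a solution of (2) with $\lambda_k>0$, every positive component is at most $M-\lambda_k$, so these solutions are bounded. By Theorem 1, NCP$(f)$ must have a solution $\mathbf{z}$. By (1), $\mathbf{z}=\varphi(\min(\mathbf{z},M\mathbf{u}))\in C$, whence $\mathbf{z}=\varphi(\mathbf{z})$.

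The proof of Theorem 1 should be compared with the shortest earlier argument known to us, which works by truncation (see [3] for the linear case, and [11] for truncations of NCPs). The Hartman-Stampacchia theorem provides a point $\mathbf{z}$ of $\Delta=\{\mathbf{x}\geq\mathbf{0};\ \mathbf{u}^T\mathbf{x}\leq r\}$ that minimizes $\mathbf{x}\mapsto\mathbf{x}^Tf(\mathbf{z})$ over $\Delta$, and $\lambda$ is the multiplier of the constraint $\mathbf{u}^T\mathbf{x}\leq r$. Beyond Brouwer's theorem, that argument needs two ingredients. The first is the nearest point projection onto $\Delta$, whose existence, uniqueness, continuity and variational characterization yield the Hartman-Stampacchia theorem ([7], Remark 4.1). The second is a duality or barycentre argument, which produces the multiplier and its complementary slackness conditions. Computing the projection directly does not remove the work: it has the form $\mathbf{y}\mapsto(\mathbf{y}-\lambda\mathbf{u})^+$ with $\lambda$ defined implicitly, and one must show that this $\lambda$ exists and that the resulting map is continuous.

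Formula (3) dispenses with both ingredients, because the map need not land in $\Delta$. It only has to be bounded, with $\lambda$ vanishing for $\|\mathbf{z}\|\leq k$, and both properties can be read off the formula.

Two of the ideas used are old. The fixed point form (1) is standard, and it also leads to the related alternatives of Smith ([12]) and of Isac, Bulavski and Kalashnikov ([9]), where the perturbation is a multiple of $\mathbf{z}$ instead of $\mathbf{u}$. Replacing a multiplier by a multiple of the constraint violation is the principle of penalty methods ([4]). What we have not seen elsewhere is the weight $\|\mathbf{z}-f(\mathbf{z})\|$, which makes the penalized map vanish far from the origin, whatever the growth of $f$.
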